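\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\uh}{\hat u}
\newcommand{\xh}{\hat x}
\newcommand{\tauh}{\hat\tau}
\newcommand{\omh}{\hat\omega}
\newcommand{\zh}{\hat\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
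\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Shooting at degenerate minima]{Quadratically convergent shooting at degenerate state-constrained minima, under growth of finite order or analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aronna, Bonnans and Goh proved the local quadratic convergence of shooting for control-affine problems with a scalar first order state constraint, when the constraints are qualified and the second variation is uniformly positive. We obtain quadratic convergence at degenerate minima. In their setting, with smooth enough data and under the qualification and strengthened Legendre--Clebsch conditions, growth of the cost of any finite order $\rho$ suffices if the Gauss--Newton step uses a Taylor polynomial of degree $2\rho-3$. Their theorem corresponds to $\rho=2$.

Our main result concerns analytic data, with any number of controls and running constraints. Every strict Pontryagin minimum with piecewise analytic control is given by a regular zero of a finite dimensional shooting function. This requires no qualification, no second order or Legendre--Clebsch condition, and no hypothesis on the junctions or on the order of the constraints. The shooting function is built from the data and from finitely many discrete choices which, like the arc structure, are supposed to be known. It is evaluated by integrating differential equations, in general in complex time.
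\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the solution by shooting of optimal control problems with state equation
\[
\dot x_t=f(u_t,x_t)\quad\text{for a.a. } t\in[0,T],
\]
endpoint constraints
\[
\Phi(x_0,x_T)=0,
\]
and running constraints
\[
c(u_t,x_t)\le 0 .
\]
The control may be a vector, and the components of $c$ may be control bounds, state constraints or mixed constraints. The model case has a scalar control entering linearly and a scalar state constraint:
\begin{equation}\label{model}
f(u,x)=f_0(x)+uf_1(x),\qquad u_{\min}\le u_t\le u_{\max},\qquad g(x_t)\le0 .
\end{equation}

For \eqref{model}, Aronna, Bonnans and Goh \cite[Theorem 4.5]{ABG} proved that the Gauss--Newton method, applied to a suitable shooting function, converges locally quadratically. Besides a finite number of arcs, they use three groups of hypotheses. The first order of the state constraint and the strengthened Legendre--Clebsch condition give the control as a smooth function of state and costate. Hypotheses on junctions and contact points allow them to drop the inequalities. Finally, a constraint qualification and the uniform positivity of the second variation make the derivative of the shooting function injective. They suggest an extension to several controls, possibly entering nonlinearly, and to several state constraints of high order.

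We prove that quadratic convergence can be retained when these hypotheses fail, by modifying either the step or the equations.
\begin{itemize}
\item[(a)] Keep the shooting function of \cite{ABG}, the first two groups of hypotheses and the qualification. For smooth enough data, uniform positivity can be replaced by growth of the cost of any finite order $\rho$, if the step is computed from the Taylor polynomial of degree $2\rho-3$ (Theorem \ref{ThGrowth}). For $\rho=2$ we recover the hypothesis and the algorithm of \cite{ABG}.
\item[(b)] For analytic data, all three groups can be removed, in the general problem. Every strict Pontryagin minimum with piecewise analytic control is given by a regular zero of a shooting function, so that Newton's method converges to it locally quadratically (Theorem \ref{ThMain}). This function belongs to a countable family built from the data.
\end{itemize}
The right member of the family in (b) depends on the solution, as the sequence of arcs does in \cite{ABG}. It is specified by a differential equation and an integration path for each arc, and by a list of shooting equations. We prove that these choices exist, but we do not give a procedure for finding them. The list of equations is not needed if one accepts steps of higher degree (Theorem \ref{ThFree}). For $C^\infty$ data, strict optimality alone is not enough for superlinear convergence (Proposition \ref{PropFlat}).

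Shooting for singular arcs goes back to Maurer \cite{Mau}. Its convergence under a second order sufficient condition was proved by Aronna, Bonnans and Martinon \cite{ABM}, and by Aronna and Machado \cite{AM} for partially affine problems. Bonnans and Hermant \cite{BH} characterized well-posedness for state constraints of any order, under the strengthened Legendre--Clebsch condition and linear independence of the active constraints. We know of no published theorem that gives quadratic convergence of shooting at an arbitrary degenerate strict minimum. Our construction is related to the finite dimensional problems of Vossen \cite{Vos} and of Aghaee and Hager \cite{AH}, whose variables are switching times and, in the latter work, initial costates.

Several of our tools are borrowed. Restoring quadratic convergence by differentiating the equations is known as deflation \cite{Lec,LVZ,HW}, and Lemma \ref{LemWilkie} is a form of a desingularization argument of Wilkie \cite{Wil}. Steps based on Taylor polynomials are known as tensor methods \cite{SF,DN}. Extracting a control from iterated derivatives of analytic functions is in the spirit of Sussmann \cite{Sus}. Complex paths were used to avoid singularities of differential equations in \cite{Cor,Boy}, and Cauchy integrals to compute singular zeros in \cite{MSW}. Our contribution is to show that growth yields an error bound for the shooting function, and that in the analytic case strict optimality alone yields both an exact finite dimensional reduction and a regular system whose zeros are feasible and optimal.

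Section \ref{SecProblem} states the problem and Section \ref{SecShooting} constructs the shooting functions. The convergence theorems are proved in Section \ref{SecSuff}. Section \ref{SecExamples} contains two examples.

\medskip
\noindent{\bf Notations.} Time is written as a subscript. Costates and multipliers are row vectors. For vector fields $X,Y$ and a function $h$, we set $[X,Y]:=X'Y-Y'X$ and $Xh:=h'X$. Analytic means real analytic, and a function is analytic on a compact interval if it is so on a neighbourhood of it. In estimates, $C$ is a constant that may change from line to line.

\section{The problem}\label{SecProblem}

A \emph{feasible trajectory} is a pair $(u,x)\in L^\infty(0,T)^m\times W^{1,\infty}(0,T)^n$ such that
\begin{equation}\label{feas}
\dot x_t=f(u_t,x_t),\quad c(u_t,x_t)\le0\quad\text{a.e.},\qquad \Phi(x_0,x_T)=0 .
\end{equation}
We consider the Mayer problem
\begin{equation}\label{P}\tag{P}
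\min\ \phi(x_0,x_T)\quad\text{subject to \eqref{feas}}.
\end{equation}
The \emph{data} $f,c,\Phi,\phi$ take finite dimensional values and are at least of class $C^2$. We fix a feasible trajectory $(\uh,\xh)$ with cost $\hat J$.

\subsection{Types of minima}

\begin{definition}
The trajectory $(\uh,\xh)$ is a \emph{strict Pontryagin minimum} if, for each $M>0$, there is $\eps>0$ such that every other feasible trajectory with
\[
\|u-\uh\|_\infty<M,\qquad \|u-\uh\|_1+\|x-\xh\|_\infty<\eps
\]
has cost greater than $\hat J$.
\end{definition}

We shall only use a weaker property, stated as (M) in Section \ref{SecTP}.

\subsection{Arcs}

Fix a partition $0=\tauh_0<\dots<\tauh_N=T$, whose intervals we call \emph{arcs}. Let $(\uh^k_s,\xh^k_s)$, for $s\in[0,1]$, be the value of $(\uh,\xh)$ at time $\tauh_{k-1}+s(\tauh_k-\tauh_{k-1})$. Let $A_k$ be the set of indices $i$ such that $c_i(\uh^k,\xh^k)=0$ a.e. on $[0,1]$. We work in two settings. The first one is that of \cite{ABG}.

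\begin{itemize}
\item[(R)] \emph{Regular case.} The problem has the form \eqref{model}. Each arc is a maximal interval of one of three types: bang ($B$), where $\uh$ equals a given bound; constrained ($C$), where $g(\xh)=0$; singular ($S$), where no constraint is active. The set $\{t:g(\xh_t)=0\}$ has no isolated point, and $g'f_1\neq0$ on it. The control stays away from its bounds on $C$ and $S$ arcs, and it jumps at $CS$ and $SC$ junctions.
\item[(A)] \emph{Analytic case.} The data are analytic and each $\uh^k$ is (a.e. equal to) an analytic function on $[0,1]$.
\end{itemize}
Under (A), each $\xh^k$ is analytic on $[0,1]$ too. Hypothesis (A) excludes chattering, as well as arcs that lose analyticity at an endpoint. It puts no other restriction on arcs, junctions or contact points.

\section{Shooting formulation}\label{SecShooting}

\subsection{The transformed problem}\label{SecTP}

As in \cite{ABM,ABG}, we rescale each arc to $[0,1]$ and let the junction times vary. With $\tau_0=0$ and $\tau_N=T$, consider
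\begin{equation}\label{TP}\tag{TP}
\begin{aligned}
&\min\ \phi(x^1_0,x^N_1),\\
&\dot x^k=(\tau_k-\tau_{k-1})f(u^k,x^k),\\
&c_i(u^k,x^k)=0\ \text{ for } i\in A_k,\qquad c_i(u^k,x^k)\le0\ \text{ for } i\notin A_k,\\
&\Phi(x^1_0,x^N_1)=0,\qquad x^k_1=x^{k+1}_0\ \text{ for } k<N .
\end{aligned}
\end{equation}
A point $((u^k),(x^k),\tau)$ with $\tau$ near $\tauh$ \emph{represents} the pair $(u,x)$ on $[0,T]$ obtained by undoing the rescaling. Our optimality hypothesis in the analytic case is the following.

\begin{itemize}
\item[(M)] There is $\eps>0$ such that every feasible point of \eqref{TP} with cost at most $\hat J$ and
$|x_0^1-\xh_0|+|\tau-\tauh|+\max_k\|u^k-\uh^k\|_\infty<\eps$
represents $(\uh,\xh)$.
\end{itemize}
In particular, (M) implies that no feasible point in this neighbourhood has cost less than $\hat J$.

\begin{lemma}\label{LemPont}
Under {\rm(A)}, a strict Pontryagin minimum satisfies {\rm(M)}.
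\end{lemma}

\begin{proof}
Feasible points of \eqref{TP} represent feasible trajectories. Since the $\uh^k$ are continuous, the represented controls remain bounded and tend to $\uh$ in $L^1$ as $\eps\to0$. By Gronwall's Lemma, the states tend to $\xh$ uniformly.
\end{proof}

\subsection{The shooting function in the regular case}\label{SecReg}

Assume (R), with data of class $C^4$. We recall the construction of \cite{ABG}. Let $\cI(C)$ and $\cI(S)$ be the index sets of constrained and singular arcs. Let $w^k$ stand for the relevant bound on a $B$ arc, for $-(g'f_0/g'f_1)(x^k)$ on a $C$ arc, and for $u^k$ on an $S$ arc. The variable
\[
y:=\big((x^k_0)_{k\le N},(\tau_k)_{0<k<N},(u^k)_{k\in\cI(S)}\big),\qquad u^k\in L^\infty(0,1),
\]
determines the states by $\dot x^k=(\tau_k-\tau_{k-1})f(w^k,x^k)$. After dropping the inequalities, \eqref{TP} consists in minimizing $\bar\phi(y):=\phi(x_0^1,x_1^N)$ subject to
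\[
\bar\Phi(y):=\Big(\Phi(x_0^1,x_1^N),\ (g(x_0^k))_{k\in\cI(C)},\ (x_1^k-x_0^{k+1})_{k<N}\Big)=0 .
\]
Its Lagrangian is $\cL(y,\Lambda):=\bar\phi(y)+\Lambda\bar\Phi(y)$, with $\Lambda=(\Psi,\nu,\theta)$. We put $\nu_k:=0$ for $k\notin\cI(C)$, $\ell:=\phi+\Psi\Phi$ and $H^k:=p^kf(w^k,x^k)$. The costate equation is
\[
\dot p^k=-(\tau_k-\tau_{k-1})D_{x^k}H^k .
\]

Suppose that the nominal point $\hat y$ is a local minimum of this problem and that
\begin{equation}\label{CQ}
D\bar\Phi(\hat y)\ \text{is onto}.
\end{equation}
Then $\hat y$ has a unique multiplier, with costates $\hat p^k$. The strengthened Legendre--Clebsch condition ensures that
\begin{equation}\label{LC}
\hat p^k[[f_1,f_0],f_1](\xh^k)\neq0\quad\text{on }[0,1],\ \text{for } k\in\cI(S).
\end{equation}
Given $\omega:=((x^k_0),(\tau_k),(p^k_0),\Psi,\nu)$ near its nominal value $\omh$, we integrate the state and costate equations, taking the singular controls from
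\begin{equation}\label{using}
p^k[[f_1,f_0],f_0](x^k)+u^k\,p^k[[f_1,f_0],f_1](x^k)=0 .
\end{equation}
This defines $y(\omega)$ and, with $\theta_k:=p^k_1$, a multiplier $\Lambda(\omega)$. Both are $C^1$ functions of $\omega$. The shooting function of \cite{ABG} is
\begin{equation}\label{S0}
\cS_0(\omega):=\begin{pmatrix}
\bar\Phi(y(\omega))\\
p_0^1+D_{x_0}\ell+\nu_1g'(x_0^1)\\
\big(p_0^{k+1}-p_1^k+\nu_{k+1}g'(x_0^{k+1})\big)_{k<N}\\
p_1^N-D_{x_T}\ell\\
(H^k_1-H^{k+1}_0)_{k<N}\\
\big(p_0^kf_1(x_0^k),\ p_0^k[f_1,f_0](x_0^k)\big)_{k\in\cI(S)}
\end{pmatrix}.
\end{equation}
It vanishes at $\omh$. It involves derivatives of the data of order at most two, so it is of class $C^{\kappa+1}$ when the data are of class $C^{\kappa+3}$.

\begin{lemma}\label{LemRes}
For $\omega$ near $\omh$,
\[
|\bar\Phi(y(\omega))|+\|D_y\cL(y(\omega),\Lambda(\omega))\|\le C|\cS_0(\omega)| .
\]
\end{lemma}

\begin{proof}
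Take a direction $\delta y=((z_0^k),(\delta\tau_k),(v^k))$, with linearized states $z^k$. Integrating the derivative of $p^kz^k$, we get
\begin{align*}
D_y\cL\,\delta y={}&(p_0^1+D_{x_0}\ell+\nu_1g')z_0^1+\sum_{k<N}(p_0^{k+1}-p_1^k+\nu_{k+1}g')z_0^{k+1}\\
&+(D_{x_T}\ell-p_1^N)z_1^N+\sum_{k<N}\delta\tau_k\int_0^1(H^k-H^{k+1})\,\dd s\\
&+\sum_{k\in\cI(S)}(\tau_k-\tau_{k-1})\int_0^1p^kf_1(x^k)v^k\,\dd s .
\end{align*}
On an $S$ arc, \eqref{using} says that $p^kf_1(x^k)$ is affine in $s$. By the last row of \eqref{S0}, it is therefore $O(|\cS_0|)$ on $[0,1]$, and so is $\dot H^k=p^kf_1(x^k)\dot u^k$. On the other arcs $H^k$ is constant. Hence every term above is $O(|\cS_0|\,\|\delta y\|)$.
\end{proof}

\subsection{The differential equation of an analytic arc}\label{SecArc}

For the rest of this section we assume (A) and (M). The formulas for the control used above are no longer available, and we first find a substitute.

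For $d\ge m+n$ write $\zeta=(u,x,p)\in\RR^d$, where $p$ collects $d-m-n$ auxiliary variables. Let $\cA_d$ be the ring generated by $1$, the coordinates of $\zeta$, and the components of $f$ and $c$ with their partial derivatives of all orders. This ring is countable. We call a function \emph{explicit} if it is a quotient of two elements of $\cA_d$, and a vector field explicit if its components are.

\begin{proposition}\label{PropArc}
For each $k$ there exist $d\le2^m(m+n)$, an explicit vector field $F$, a compact interval $I\subset(\tauh_{k-1},\tauh_k)$ of positive length and an analytic function $\hat p$ on $I$, such that $\zh:=(\uh,\xh,\hat p)$ solves $\dot\zeta=F(\zeta)$ on $I$.

Moreover, $\hat p$ consists of blocks, each solving a linear differential equation whose coefficients are affine in $\dot{\uh}$ and explicit in $(\uh,\xh)$ and the preceding blocks. None of the denominators involved vanishes on $I$.
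\end{proposition}

\begin{proof}
By analyticity we can choose $I=[t_1,t_2]$ on which $c_i(\uh,\xh)<0$ for all $i\notin A_k$. We shall shrink $I$ finitely many times. We construct a sequence of systems
\begin{equation}\label{Sigma}
\dot\zeta=F_0(\zeta)+\sum_{i\in K}v_iF_i(\zeta),\qquad K\subset\{1,\dots,m\},
\end{equation}
with the following properties. The fields $F_i$ are explicit, with a common denominator $Q$. The equations $\dot x=f(u,x)$ and $\dot u_i=v_i$, $i\in K$, are part of the system. For $\hat v_i:=\dot{\uh}_i$ there is an analytic solution $\zh=(\uh,\xh,\hat p)$ on $I$, along which $Q\neq0$. We start from $\dot u=v$, $\dot x=f(u,x)$, and we are done when $K$ is empty.

\emph{Step 1: elimination.} The ring $\cA_d[1/Q]$ is stable under the derivations $F_0$ and $F_i$. Call \eqref{Sigma} \emph{reducible along $\zh$} if there are $h\in\cA_d[1/Q]$ and $i\in K$ with
\[
h(\zh)\equiv0,\qquad (F_ih)(\zh)\not\equiv0\quad\text{on } I .
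\]
Differentiating the identity $h(\zh)\equiv0$ gives
\begin{equation}\label{diffh}
F_0h+\sum_{l\in K}\hat v_lF_lh=0\quad\text{along }\zh .
\end{equation}
In the reducible case we shrink $I$ so that $(F_ih)(\zh)$ has no zero. We then remove $i$ from $K$ and replace each remaining field $F_l$, including $F_0$, by $F_l-(F_lh/F_ih)F_i$. By \eqref{diffh}, $\zh$ solves the new system, which has all the required properties.

\emph{Step 2: invariance.} Suppose that the system is not reducible along $\zh$. We claim that every $h\in\cA_d[1/Q]$ that vanishes along $\zh$ also vanishes along each solution $\zeta$ with analytic control $v$ and $\zeta_{t_1}=\zh_{t_1}$.

Indeed, the set of these $h$ is stable under $F_i$, $i\in K$, by assumption, and then under $F_0$ by \eqref{diffh}. Each time derivative of $h(\zeta_t)$ at $t_1$ is a linear combination of numbers $(F_{i_1}\cdots F_{i_l}h)(\zh_{t_1})$, all of which are zero. As $h(\zeta_t)$ is analytic on $I$, the claim follows.

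\emph{Step 3: adding a costate.} Suppose that $K\ne\emptyset$ and that the system is not reducible along $\zh$. Append to it a new variable $q\in\RR^d$, with the adjoint equation
\begin{equation}\label{adj}
\dot q=-q\Big(F_0'(\zeta)+\sum_{i\in K}v_iF_i'(\zeta)\Big).
\end{equation}
The enlarged system has the form \eqref{Sigma} in dimension $2d$. Let $\cP$ be the vector space of solutions $\hat q$ of \eqref{adj} along $(\hat v,\zh)$ such that $\hat qF_i(\zh)\equiv0$ for all $i\in K$. We show that the enlarged system is reducible along $(\zh,\hat q)$ for some $\hat q\in\cP$.

Assume the contrary. For continuous $v$ uniformly close to $\hat v$, let $E(v):=\zeta_{t_2}$, where $\zeta$ solves \eqref{Sigma} from $\zh_{t_1}$. For every solution $q$ of \eqref{adj} along $(v,\zeta)$,
\begin{equation}\label{dual}
q_{t_2}DE(v)w=\int_I\sum_{i\in K}w_i\,qF_i(\zeta)\,\dd t .
\end{equation}
Thus $\rank DE(\hat v)=d-\dim\cP$. Now let $v$ be analytic and $\hat q\in\cP$. Apply Step 2 to the enlarged system and to $h=qF_i$. It shows that the solution $q$ with $q_{t_1}=\hat q_{t_1}$ satisfies $qF_i(\zeta)\equiv0$ for all $i\in K$. Since $q_{t_1}\mapsto q_{t_2}$ is linear and injective, \eqref{dual} yields
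\begin{equation}\label{rank}
\rank DE(v)\le d-\dim\cP=\rank DE(\hat v).
\end{equation}

By density of polynomials, there is a finite dimensional space $W$ of polynomial controls, with $\dim W>d$, that $DE(\hat v)$ maps onto its whole range. By \eqref{rank} and the lower semicontinuity of the rank, the restriction of $E$ to $\hat v+W$ has constant rank near $\hat v$. This rank is less than $\dim W$. The constant rank theorem gives controls $v\neq\hat v$, arbitrarily close to $\hat v$, with $E(v)=E(\hat v)$.

Let $(u,x)$ be the first components of the corresponding solution. They agree with $(\uh,\xh)$ at $t_1$ and $t_2$, and $u\ne\uh$ because $\dot u_i=v_i$. The constraints $c_i$ with $i\in A_k$ vanish along $(u,x)$, by Step 2 applied to \eqref{Sigma}. The others remain negative on $I$. Replacing $(\uh,\xh)$ by $(u,x)$ on $I$ thus gives a feasible point of \eqref{TP} with cost $\hat J$ that contradicts (M).

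\emph{Step 4: conclusion.} As long as $K\neq\emptyset$, we can apply Step 1, after at most one application of Step 3. So $K$ becomes empty after at most $m$ doublings of the dimension. The blocks of $\hat p$ are the successive solutions of \eqref{adj}.
\end{proof}

\subsection{Integration in complex time}

Write $F^k$ and $d_k$ for the field and the dimension obtained for arc $k$. Outside $I$, the denominators of $F^k$ may vanish, to any order, and $\hat p$ may blow up. We avoid these times by going around the whole arc. For $a>0$, the path
\[
\sigma_\vartheta:=\tfrac12\big(1+\cosh(a+\ii\vartheta)\big),\qquad\vartheta\in[0,2\pi],
\]
is a positively oriented ellipse surrounding $[0,1]$. The functions $f$ and $c$ extend holomorphically to an open neighbourhood $\mathcal O\subset\CC^{m+n}$ of $\RR^{m+n}$, so the elements of $\cA_d$ extend to $\mathcal O\times\CC^{d-m-n}$. Consider the initial value problem
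\begin{equation}\label{loop}
\frac{\dd\zeta^k}{\dd\vartheta}=(\tau_k-\tau_{k-1})\,\dot\sigma_\vartheta\,F^k(\zeta^k),\qquad \zeta^k_0\in\CC^{d_k}.
\end{equation}
Denoting by $U^k$ the first $m$ components of $\zeta^k$, define a real control by
\begin{equation}\label{cauchy}
u^k_s:=\operatorname{Re}\frac1{2\pi\ii}\int_0^{2\pi}\frac{U^k_\vartheta\,\dot\sigma_\vartheta}{\sigma_\vartheta-s}\,\dd\vartheta,\qquad s\in[0,1].
\end{equation}

\begin{lemma}\label{LemLoop}
For each $k$ there are a rational number $a=a_k>0$ and $\zh^k_0\in\CC^{d_k}$ with the following property. For $\tau=\tauh$, the solution of \eqref{loop} from $\zh_0^k$ exists on $[0,2\pi]$, no denominator of $F^k$ vanishes along it, and \eqref{cauchy} returns $\uh^k$.
\end{lemma}

\begin{proof}
Express $\zh$ and $I$ in the rescaled time $s$, and substitute $s=\frac12(1+\cosh\xi)$, $\xi\in\CC$. This map is $2\pi\ii$-periodic and sends the imaginary axis onto $[0,1]$. For small $a_0>0$, it therefore sends the strip $|\operatorname{Re}\xi|<a_0$ onto a filled ellipse on which $(\uh^k,\xh^k)$ is holomorphic with values in $\mathcal O$. Choose $\vartheta_0\in(0,\pi)$ such that $\ii\vartheta_0$ corresponds to an interior point of $I$. After decreasing $a_0$, the whole of $\zh$ is holomorphic on the disc $\Delta:=\{|\xi-\ii\vartheta_0|<a_0\}$, and no denominator in Proposition \ref{PropArc} vanishes there.

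Take a rectangle $R:=[a',a'']+\ii[0,2\pi]$ with $0<a'<a''<a_0$. Suppose that the variables preceding a given block of $\hat p$ have been continued analytically from $R\cap\Delta$ to a neighbourhood of $R$. This holds for the first block. The denominators in the linear equation of the block are then holomorphic near $R$ and not identically zero, so they have finitely many zeros in $R$. We avoid these by replacing $[a',a'']$ with a subinterval. Since the equation is linear and $R$ is convex, the block continues to a neighbourhood of $R$.

After treating all blocks, we narrow $R$ once more to avoid the zeros of the denominators of $F^k$. By the identity theorem, the equation $\dd\zh=(\tauh_k-\tauh_{k-1})F^k(\zh)\,\dd s$ holds on $R$. For a rational $a\in(a',a'')$, the restriction of $\zh$ to $a+\ii[0,2\pi]$ solves \eqref{loop}. Its first components are $\uh^k(\sigma_\vartheta)$, and Cauchy's formula completes the proof.
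\end{proof}

Note that the auxiliary variables need not return to their initial values at $\vartheta=2\pi$.

\subsection{The shooting function in the analytic case}\label{SecAn}

For $i\notin A_k$, the function $c_i(\uh^k,\xh^k)$ has finitely many zeros in $[0,1]$. For each such zero in $(0,1)$ we introduce an unknown \emph{contact point} $\varsigma$. The shooting variable is now
\[
\omega:=\big(x^1_0,\ (\tau_k),\ (\operatorname{Re}\zeta^k_0,\operatorname{Im}\zeta^k_0),\ (\varsigma)\big)\in\RR^D,
\]
with nominal value $\omh$. Given $\omega$ near $\omh$, we compute the controls $u^k$ from \eqref{loop}--\eqref{cauchy}. We then integrate the real state equations of \eqref{TP} one after another, with $x_0^{k+1}:=x_1^k$. Set
\[
J(\omega):=\phi(x^1_0,x^N_1),\qquad G(\omega):=\Phi(x^1_0,x^N_1),\qquad c^k_i(\omega,s):=c_i(u^k_s,x^k_s).
\]
Solutions of analytic differential equations depend analytically on time, initial values and parameters. Hence there is an open ball $\Omega$ centred at $\omh$ such that
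\begin{equation}\label{family}
\begin{gathered}
(\omega,s)\mapsto(u^k_s,x^k_s)\ \text{is analytic on a neighbourhood of }\Omega\times[0,1],\\
\text{and it gives } (\uh^k,\xh^k)\ \text{for }\omega=\omh .
\end{gathered}
\end{equation}

Let $\cE$ be the smallest ring of functions on $\Omega$ that is stable under partial differentiation and contains $1$, $J$, the components of $G$, and the functions
\begin{equation}\label{gens}
\omega\mapsto\partial_s^lc^k_i(\omega,\varsigma),\qquad l\ge0,
\end{equation}
where $\varsigma$ is $0$, $1$ or one of the contact points.

\begin{definition}\label{DefS}
A \emph{shooting function} is a finite list $\cS=(h_1,\dots,h_r)$ of elements of $\cE$, together with a splitting of the coordinates $\omega=(\omega',\omega'')\in\RR^r\times\RR^{D-r}$. The associated \emph{shooting algorithm} is Newton's method for $\cS=0$ in the variable $\omega'$, with $\omega''$ kept at its initial value.
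\end{definition}

The fields $F^k$, the numbers $a_k$ and the functions $h_i$ are described by finitely many integers. No real constant depending on the solution enters their formulas. The values of $\cS$ and of its derivatives are obtained from initial value problems, their variational equations, and quadratures.

\section{Sufficient conditions for the convergence of the shooting algorithm}\label{SecSuff}

We treat the regular case first. The main result is Theorem \ref{ThMain}, on the analytic case.

\subsection{Growth of finite order}

We use the notation of Section \ref{SecReg}. For $\delta y=(Z_0,V)$, where $Z_0$ is the finite dimensional part, the order function of \cite{ABG} is
\[
\gamma(\delta y):=|Z_0|^2+\int_0^1|Y_s|^2\dd s+|Y_1|^2,\qquad Y_s:=\int_0^sV_t\,\dd t .
\]
Its square root is a norm, dominated by the original one. We say that \emph{growth of order $\rho$} holds if, for some $\alpha>0$,
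\begin{equation}\label{growth}
\bar\phi(y)\ge\hat J+\alpha\,\gamma(y-\hat y)^{\rho/2}\quad\text{for all $y$ near $\hat y$ with }\bar\Phi(y)=0 .
\end{equation}
Under \eqref{CQ}, the hypothesis of \cite[Theorem 4.5]{ABG}, a weak minimum with uniformly positive second variation, is equivalent to growth of order two. This is a theorem of Dmitruk \cite{Dmi}, recalled in \cite[Theorem 4.4]{ABG}.

Let $T^\kappa_\omega(h)$ be the Taylor polynomial of degree $\kappa$ of $h\mapsto\cS_0(\omega+h)$. Given $\delta>0$, consider the iteration
\begin{equation}\label{GN}
\omega^{j+1}=\omega^j+h^j,\qquad h^j\in\argmin_{|h|\le\delta}|T^\kappa_{\omega^j}(h)| .
\end{equation}

\begin{theorem}\label{ThGrowth}
Let $\rho\ge2$ and $\kappa\ge\rho-1$ be integers, and let the data be of class $C^{\kappa+3}$. Assume {\rm(R)}, \eqref{CQ}, \eqref{LC} and \eqref{growth}. Then
\begin{equation}\label{EB}
|\omega-\omh|^{\rho-1}\le C|\cS_0(\omega)|\quad\text{for $\omega$ near }\omh .
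\end{equation}
If $\delta$ is small enough and $\omega^0$ is close enough to $\omh$, every sequence generated by \eqref{GN} converges to $\omh$, with
\[
|\omega^{j+1}-\omh|\le C|\omega^j-\omh|^{(\kappa+1)/(\rho-1)} .
\]
In particular, the convergence is quadratic for $\kappa=2\rho-3$.
\end{theorem}

\begin{proof}
Translate the variable so that $\omh=0$, and suppose that \eqref{EB} fails. The polynomial $P:=T_0^{\rho-1}$ satisfies $\cS_0-P=O(|\omega|^\rho)$. So the origin lies in the closure of
\[
\big\{(\omega,\eps):\ |P(\omega)|^2<\eps^2|\omega|^{2\rho-2}\big\}.
\]
By the curve selection lemma \cite[Lemma 3.1]{Mil}, a point in the closure of a set defined by strict polynomial inequalities is the starting point of an analytic curve that lies in the set for small $t>0$. We obtain an analytic curve $\omega(t)=t^l\eta+O(t^{l+1})$, with $l\ge1$ and $\eta\ne0$, such that
\begin{equation}\label{small}
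|\cS_0(\omega(t))|=o(t^{l(\rho-1)}).
\end{equation}
In particular $\cS_0'(0)\eta=0$.

Write $y(t)$ and $\Lambda(t)$ for $y(\omega(t))$ and $\Lambda(\omega(t))$. Their derivatives are $O(t^{l-1})$. By Lemma \ref{LemRes} and \eqref{small},
\[
\frac{\dd}{\dd t}\cL(y(t),\Lambda(t))=D_y\cL\,\dot y(t)+\dot\Lambda(t)\,\bar\Phi(y(t))=o(t^{l\rho-1}),
\]
and so $\cL(y(t),\Lambda(t))=\hat J+o(t^{l\rho})$. By \eqref{CQ} and Lyusternik's theorem, there is $\tilde y(t)$ with $\bar\Phi(\tilde y(t))=0$ and $\|\tilde y(t)-y(t)\|\le C|\cS_0(\omega(t))|$. Taylor's formula, Lemma \ref{LemRes} and the inequality $2\rho-2\ge\rho$ give
\[
\bar\phi(\tilde y(t))=\cL(\tilde y(t),\Lambda(t))=\cL(y(t),\Lambda(t))+O(|\cS_0(\omega(t))|^2)=\hat J+o(t^{l\rho}).
\]
By \eqref{growth}, $\gamma(\tilde y(t)-\hat y)^{1/2}=o(t^l)$. Since $\tilde y(t)-\hat y=t^lDy(0)\eta+o(t^l)$, we deduce that $Dy(0)\eta=0$.

Next, $D_y\cL(y(t),\Lambda(t))=o(t^l)$ and $y(t)-\hat y=o(t^l)$. Hence $(D\Lambda(0)\eta)D\bar\Phi(\hat y)=0$, and \eqref{CQ} gives $D\Lambda(0)\eta=0$. Thus the derivatives in the direction $\eta$ of the states, of $\tau$, $\Psi$, $\nu$, and of $p_1^k$ for $k<N$, all vanish. The second and third rows of $\cS_0'(0)\eta=0$ show that those of all the $p_0^k$ vanish too. So $\eta=0$, a contradiction. This proves \eqref{EB}.

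Now let $e:=|\omega^j|\le\delta$ and $e_+:=|\omega^{j+1}|\le2\delta$. The step $h=-\omega^j$ is admissible in \eqref{GN}, so $|T^\kappa_{\omega^j}(h^j)|\le Ce^{\kappa+1}$. Therefore
\[
e_+^{\rho-1}\le C|\cS_0(\omega^{j+1})|\le C(e^{\kappa+1}+|h^j|^{\kappa+1})\le C(e^{\kappa+1}+e_+^{\kappa+1}),
\]
with constants independent of small $\delta$. As $\kappa+1>\rho-1$, the last term is absorbed by the left-hand side when $\delta$ is small. The estimate and the convergence follow by induction.
\end{proof}

\begin{remark}
For $\rho=2$, \eqref{EB} means that $\cS_0'(\omh)$ is injective. With $\kappa=1$, the bound on $h$ is then inactive near $\omh$, and \eqref{GN} is the Gauss--Newton method. This is \cite[Theorem 4.5]{ABG}. That result is stated for $C^2$ data, but it uses the Lipschitz continuity of $\cS_0'$, which our smoothness assumption is meant to ensure.
\end{remark}

\subsection{Analytic problems}

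We return to the notation of Section \ref{SecAn}. The next lemma is essentially known \cite{Wil,HW}. We include its short proof.

\begin{lemma}\label{LemWilkie}
Let $\cN:=\{h\in\cE:h(\omh)=0\}$. There is a shooting function $\cS$, with components in $\cN$ and $D_{\omega'}\cS(\omh)$ invertible, whose zero set near $\omh$ is a connected analytic manifold $Z_0$ with the following properties.
\begin{itemize}
\item[(i)] Every $h\in\cN$ vanishes on $Z_0$.
\item[(ii)] If $h\in\cE$ and $\omh$ is a critical point of $h|_{Z_0}$, then $h$ is constant on $Z_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $h_1,\dots,h_r\in\cN$ whose differentials at $\omh$ form a basis of the span of $\{Dh(\omh):h\in\cN\}$. Number the coordinates so that $\cS:=(h_1,\dots,h_r)$ has an invertible derivative with respect to $\omega':=(\omega_1,\dots,\omega_r)$ at $\omh$. By the implicit function theorem, its zero set near $\omh$ is the graph $Z_0$ of an analytic function of $\omega''$ over a ball. For $i>r$ set
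\[
X_ih:=\det\frac{\partial(h_1,\dots,h_r,h)}{\partial(\omega_1,\dots,\omega_r,\omega_i)} .
\]
Each $X_i$ is a vector field that maps $\cE$ into itself and annihilates $h_1,\dots,h_r$. For $l>r$, we have $X_i\omega_l=\det D_{\omega'}\cS$ if $l=i$, and $X_i\omega_l=0$ otherwise. So the $X_i$ form a frame of the tangent spaces of $Z_0$ near $\omh$.

If $h\in\cN$, then $Dh(\omh)$ is a combination of $Dh_1(\omh),\dots,Dh_r(\omh)$, whence $X_ih\in\cN$. By induction, all derivatives of $h|_{Z_0}$ vanish at $\omh$, and (i) follows by analyticity. In case (ii), each $X_ih$ belongs to $\cN$, so it vanishes on $Z_0$ by (i).
\end{proof}

\begin{theorem}\label{ThMain}
Assume {\rm(A)}, and let $(\uh,\xh)$ be a strict Pontryagin minimum of \eqref{P} or, more generally, satisfy {\rm(M)}. Then there is a shooting function $\cS$, in the sense of Definition \ref{DefS}, such that:
\begin{itemize}
\item[(i)] $\cS(\omh)=0$ and $D_{\omega'}\cS(\omh)$ is invertible;
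\item[(ii)] every zero of $\cS$ near $\omh$ represents $(\uh,\xh)$;
\item[(iii)] from every $\omega^0$ near $\omh$, the shooting algorithm converges to such a zero $\bar\omega$, and
\begin{equation}\label{quad}
\begin{gathered}
|\omega^{j+1}-\bar\omega|\le C|\omega^j-\bar\omega|^2,\\
\|u[\omega^j]-\uh\|_1+\|x[\omega^j]-\xh\|_\infty\le C|\omega^j-\bar\omega| .
\end{gathered}
\end{equation}
\end{itemize}
Here $(u[\omega],x[\omega])$ is the pair represented by $\omega$, and $C$ does not depend on $\omega^0$.
\end{theorem}

\begin{proof}
By Lemma \ref{LemPont}, (M) holds. So Proposition \ref{PropArc} and Lemma \ref{LemLoop} provide the family \eqref{family}. Take $\cS$ and $Z_0$ from Lemma \ref{LemWilkie}. Then (i) holds.

We claim that each $\omega\in Z_0$ near $\omh$ gives a feasible point of \eqref{TP}. The state equations and the continuity conditions hold by construction. The components of $G$ belong to $\cN$, so $G(\omega)=0$. If $i\in A_k$, all the functions \eqref{gens} with $\varsigma=0$ belong to $\cN$. They vanish on $Z_0$, and so $c^k_i(\omega,\cdot)\equiv0$ by analyticity in $s$.

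Let now $i\notin A_k$, and let $\hat\varsigma\in[0,1]$ be a zero of $c_i^k(\omh,\cdot)$ of multiplicity $l$. Denote by $\varsigma$ the corresponding contact point in $\omega$ if $0<\hat\varsigma<1$, and put $\varsigma:=\hat\varsigma$ otherwise. The functions \eqref{gens} of order less than $l$ at $\varsigma$ belong to $\cN$. By Taylor's formula with integral remainder,
\[
c^k_i(\omega,s)=(s-\varsigma)^l\,b(\omega,s)\quad\text{for }\omega\in Z_0,
\]
where $b$ is continuous and $b(\omh,\hat\varsigma)\neq0$. If $0<\hat\varsigma<1$, the feasibility of $(\uh,\xh)$ forces $l$ to be even and $b(\omh,\hat\varsigma)<0$. If $\hat\varsigma$ is an endpoint, the factor $(s-\varsigma)^l$ does not depend on $\omega$. In both cases $c^k_i\le0$ on a neighbourhood of $(\omh,\hat\varsigma)$ in $Z_0\times[0,1]$. Away from the finitely many zeros, the strict inequality persists by compactness. The claim is proved.

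By (M), $\omh$ is therefore a local minimum of $J$ on $Z_0$. Lemma \ref{LemWilkie}(ii) gives $J\equiv\hat J$ on $Z_0$. Applying (M) again, we obtain (ii).

For $\omega^0$ near $\omh$, let $\bar\omega$ be the point of $Z_0$ with the same component $\omega''$. It satisfies $|\bar\omega-\omh|\le C|\omega^0-\omh|$. On a fixed ball around $\omh$, the derivative $D_{\omega'}\cS$ is Lipschitz continuous and has a bounded inverse. The usual estimate for Newton's method gives the convergence and the first inequality in \eqref{quad}. The second one follows from (ii), since by \eqref{family} the map $\omega\mapsto(u[\omega],x[\omega])$ is Lipschitz continuous near $\omh$ with values in $L^1\times L^\infty$.
\end{proof}

\begin{remark}
For analytic data, the hypotheses of \cite[Theorem 4.5]{ABG} imply those of Theorem \ref{ThMain}. Indeed, under (R) and \eqref{LC}, state and costate solve an analytic differential equation on each closed arc, which gives (A), and \eqref{growth} gives (M).

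The construction of Section \ref{SecShooting} enters the proof only through \eqref{family}. So complex time is unnecessary on any arc whose differential equation is regular along the whole of $[0,1]$, as it is under (R) and \eqref{LC}.
\end{remark}

\subsection{Dispensing with the choice of equations}

The functions $h_i$ can be traded for a single large integer. Let $V(\omega)$ be the largest of the numbers
\[
|G(\omega)|,\qquad |c^k_i(\omega,s)|\ \ (i\in A_k),\qquad c^k_i(\omega,s)\ \ (i\notin A_k),
\]
over $k\le N$ and $s\in[0,1]$. For an integer $\kappa\ge1$ put $\Pi:=J+V^{1/\kappa}$. Define $\Pi_\omega(h)$ as $\Pi(\omega+h)$, but with $J$, $G$ and $c^k_i(\cdot,s)$ replaced by their Taylor polynomials of degree $2\kappa^2$ at $\omega$. Consider the iteration
\begin{equation}\label{free}
\omega^{j+1}=\omega^j+h^j,\qquad h^j\in\argmin_{|h|\le\delta}\big(\Pi_{\omega^j}(h)+|h|^{2\kappa}\big).
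\end{equation}
The contact points play no role here and may be omitted from $\omega$.

\begin{theorem}\label{ThFree}
Assume {\rm(A)} and {\rm(M)}. Let $\kappa$ be large enough, and then $\delta>0$ small enough. From every $\omega^0$ near $\omh$, each sequence generated by \eqref{free} converges to a point $\bar\omega$ that represents $(\uh,\xh)$, and \eqref{quad} holds.
\end{theorem}

\begin{proof}
By (M), there is a closed ball $B\subset\Omega$ centred at $\omh$ such that $J\ge\hat J$ on $B\cap\{V=0\}$, and every point of $Z:=B\cap\{V=0,\ J=\hat J\}$ represents $(\uh,\xh)$. Put $e(\omega):=\dist(\omega,Z)$.

We use \L ojasiewicz's inequality \cite[Theorem 6.4]{BM}: if $\varphi$ is continuous and subanalytic on $B$ and has a zero, then $\dist(\cdot,\varphi^{-1}(0))^l\le C|\varphi|$ on $B$, for all large $l$. The function $V$ is continuous and subanalytic, being a maximum of finitely many analytic functions over a compact interval of parameters. Apply the inequality to $V$ and to $V+|J-\hat J|$. Since $J$ is Lipschitz continuous on $B$, we get, for some $l\geq 1$,
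\[
(\hat J-J)_+\le CV^{1/l},\qquad e^l\le C\big(V+|J-\hat J|\big).
\]
Let $\kappa>l$. Near $\omh$, both $V$ and $e$ are small, and hence
\begin{equation}\label{penal}
\Pi-\hat J=|J-\hat J|-2(\hat J-J)_++V^{1/\kappa}\ge|J-\hat J|+V\ge e^\kappa .
\end{equation}
Taylor's formula, which is uniform in $s$, and the H\"older continuity of $t\mapsto t^{1/\kappa}$ give
\[
|\Pi_\omega(h)-\Pi(\omega+h)|\le C|h|^{2\kappa+1/\kappa}\le\tfrac12|h|^{2\kappa}
\]
for $|\omega-\omh|\le\delta$ and $|h|\le\delta$, if $\delta$ is small. We also require \eqref{penal} to hold within distance $2\delta$ of $\omh$.

Suppose that $|\omega^j-\omh|\le\delta$, and write $e_j:=e(\omega^j)\le\delta$. Comparing $h^j$ with a step to a nearest point of $Z$, we obtain
\[
e_{j+1}^\kappa+\tfrac12|h^j|^{2\kappa}\le\Pi(\omega^{j+1})-\hat J+\tfrac12|h^j|^{2\kappa}\le\tfrac32e_j^{2\kappa}.
\]
Thus $e_{j+1}\le\frac32e_j^2$ and $|h^j|\le2e_j$. Let $|\omega^0-\omh|\le\min(\delta/5,1/3)$. By induction, $e_{j+1}\le e_j/2$ and the iterates stay within distance $\delta$ of $\omh$. They converge to some $\bar\omega\in Z$, with $e_j\le|\omega^j-\bar\omega|\le4e_j$. Hence $|\omega^{j+1}-\bar\omega|\le6|\omega^j-\bar\omega|^2$. The second inequality in \eqref{quad} follows as before.
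\end{proof}

The subproblems in \eqref{GN} and \eqref{free} are in general nonconvex. Theorems \ref{ThGrowth} and \ref{ThFree} concern the number of iterations, and not their cost.

\section{Application to two degenerate problems}\label{SecExamples}

\subsection{A degenerate switching}

Consider, on $[0,1]$, the problem
\begin{equation}\label{ex1}
\min\ x_{2,1};\qquad \dot x_1=1,\quad\dot x_2=u\,\psi(x_1),\quad x_0=0,\quad0\le u\le1,
\end{equation}
where $\psi<0$ a.e. on $(0,\tauh)$ and $\psi>0$ a.e. on $(\tauh,1)$. The unique optimal control switches from $1$ to $0$ at $\tauh$. Switching at $\tau$ costs $J(\tau)=\int_0^\tau\psi$. After elimination of the other unknowns, $\cS_0=0$ reduces to $\psi(\tau)=0$.

Let $\psi$ be analytic, with a zero of odd order $\rho-1\ge3$ at $\tauh$. Growth of order $\rho$ holds, quadratic growth fails, and the exponent in \eqref{EB} cannot be lowered. Newton's method for $\psi=0$ converges only linearly, with ratio $(\rho-2)/(\rho-1)$. Theorems \ref{ThGrowth} and \ref{ThMain} both apply. In the reduced variable $\tau$, a regular shooting equation is $J^{(\rho-1)}(\tau)=0$.

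The same problem shows that finite order growth and analyticity cannot both be abandoned. The proof is an adversary argument of the kind used for the optimality of bisection, see \cite{ST}.

\begin{proposition}\label{PropFlat}
Consider any deterministic rule that produces points $\tau^1,\tau^2,\dots$ in $[0,1]$, each chosen from the values of $J$ and of all its derivatives at the preceding points. There is $\psi\in C^\infty$ as in \eqref{ex1} for which $|\tau^j-\tauh|\ge5^{-j}/2$ for all $j$.
\end{proposition}

\begin{proof}
Put $I_0:=[0,1]$. Given $I_{j-1}$ and $\tau^j$, let $I_j$ be the second or the fourth closed fifth of $I_{j-1}$, whichever is farther from $\tau^j$. Then $\dist(\tau^j,I_j)\ge5^{-j}/2$. Let $\chi_j$ be a smooth function, equal to $0$ outside $I_{j-1}$ and to $-1$ on $I_j$, with nonzero derivative on the two open intervals in between. We take it to be a rescaled copy of one of two fixed profiles, so that $J:=\sum_{j\ge1}e^{-j^2}\chi_j$ converges in $C^\infty$.

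The terms of index greater than $j$ vanish near $\tau^j$. Thus $I_1,\dots,I_j$ determine $\tau^{j+1}$, and the recursion is well defined. The function $\psi:=J'$ has the required signs, $\tauh$ being the common point of the intervals $I_j$.
\end{proof}

Consequently, no such rule with a bounded number of evaluations per iteration converges superlinearly for all smooth problems \eqref{ex1}.

\subsection{A constrained arc with no definite order}

On $[-1,1]$, with free initial values of the scalar states $y$ and $w$, consider
\[
\min\int_{-1}^1w^4\,\dd t;\qquad\dot y=u,\quad\dot w=tu+y-e^t,\quad|u|\le1,\quad w\le0 .
\]
This has the form \eqref{model} once time and cost are added as states. The cost vanishes only if $w\equiv0$, which forces $ty=e^t-1$. So the unique minimum is
\[
\hat w=0,\qquad\hat y_t=\int_0^1e^{ts}\dd s,\qquad\uh_t=\int_0^1se^{ts}\dd s\in(0,1].
\]
It consists of one constrained arc and satisfies (A). It violates (R) twice: $g'f_1=t$ vanishes on the arc, and $\uh$ reaches its bound at $t=1$. The feedback $u=(e^t-y)/t$ gives $y=\hat y+\beta/t$, with $\beta$ constant. Hence $\cS_0$ is not defined on any neighbourhood of the solution.

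Step 1 of Proposition \ref{PropArc}, applied to $h=tu+y-e^t$, gives $\dot u=(e^t-2u)/t$. Keep the time variable at its prescribed values. Along an ellipse around $[-1,1]$, the solutions are $\uh+\beta/t^2$, and the Cauchy integral returns $\uh$ for every $\beta$. The real integration then yields
\[
w_t=w_{-1}+(t+1)(y_{-1}-\hat y_{-1}).
\]
Therefore $\cS:=(w_{-1},\dot w_{-1})$ has an invertible derivative with respect to $(w_{-1},y_{-1})$, and its zeros represent the minimum.

\section{Conclusion}

Local quadratic convergence of shooting does not require a nondegenerate second variation. In the setting of \cite{ABG}, with smooth enough data and under the qualification and Legendre--Clebsch conditions, growth of any finite order suffices for steps of higher degree. For analytic data and piecewise analytic controls, strict optimality alone guarantees that a well-posed shooting system exists, with several controls, nonlinear dynamics and running constraints of any order.

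Some questions remain open. The discrete choices in the analytic case are supposed to be known, and it would be useful to detect them from an approximate solution. We have no bound on the order of the derivatives they involve, nor on the radius of convergence. The numerical behaviour of the integration in complex time remains to be tested.

\end{document}
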